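# A hierarchy of entropy lower bounds for the balanced minimum evolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the cross-entropy lower bounds for the *Balanced Minimum Evolution Problem* (BMEP) to a hierarchy of linear programs, each level of which is solvable in polynomial time. Suppose that the input differs entrywise from a tree metric by at most $\rho$ times the shortest internal edge. The first level is exact if $\rho\le 1/2$. For every fixed $\rho$, the relative gap decreases polynomially with the level, uniformly in the number $n$ of taxa, and the BMEP has a polynomial-time approximation scheme. For every fixed $\rho>1/2$, the problem is NP-hard. For arbitrary matrices, we give a complementary bound that is within a factor $2^{2n/3}n^{O(1)}$ of the optimum. Given a coloring hardness theorem from a recent preprint, the base $2^{2/3}$ is optimal unless P = NP.

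*Keywords:* Balanced minimum evolution; Phylogenetics; Cross-entropy; Safety radius; Approximation scheme

## 1. Introduction

Let $\Gamma$ be a set of $n\ge4$ *taxa*, and let $\mathbf D=(d_{ij})$ be a symmetric matrix of dissimilarities between them, with zero diagonal and positive rational entries elsewhere. A *phylogeny* of $\Gamma$ is an unrooted binary tree $T$ with leaf set $\Gamma$. Writing $\tau^T_{ij}$ for the number of edges between $i$ and $j$ in $T$, the *Balanced Minimum Evolution Problem* (BMEP) asks for a phylogeny that minimizes

$$L(T)=\sum_{i<j}d_{ij}\,2^{1-\tau^T_{ij}}.\tag{1}$$

We denote the minimum by OPT.

Fiorini and Joret [13] proved that approximating OPT within a factor $1.12^n$ is NP-hard, and gave a 2-approximation for metric inputs. Catanzaro, Pesenti and Pisanu [6] obtained a guarantee that depends on the range of the entries. More is known near tree metrics. Call $\mathbf D$ *$\rho$-additive* if its entries are within some $\eta$ of the distances in a weighted phylogeny, where $\eta$ is at most $\rho$ times the length of the shortest internal edge. For $\rho<1/2$ and positive internal lengths, that phylogeny is optimal [17] and neighbor joining finds it [2]. These results do not cover $\rho>1/2$.

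The problem goes back to Pauplin [18] and to Desper and Gascuel [10]. Its exact solution relies on lower bounds, which have been derived from integer programming [5,7], polyhedral combinatorics [8,14] and semidefinite programming [20]. Catanzaro, Frohn and Pesenti [4] expressed (1) as a cross-entropy and deduced efficiently computable bounds $LB(\alpha)$, $\alpha\in[0,1]$. They state that $LB(1)$ is tight on additive matrices. Their proof treats unit internal edge lengths, and Example 1 below shows that the statement fails for general lengths. Recently, Chindelevitch, Penn and Bhatt [9] showed that the split equalities of a phylogeny, together with one entropy inequality, determine its coefficients in (1).

In this article we extend the bounds of [4] to a hierarchy $B_2,B_3,\dots$ of linear programming bounds whose constraints do not depend on $\mathbf D$. We prove the following results.

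1. For every matrix and every $\alpha\in[0,1]$, we have $LB(\alpha)\le B_2\le\dots\le B_n=\mathrm{OPT}$. For fixed $k$, the bound $B_k$ is computable in polynomial time (Proposition 2).
2. If $\mathbf D$ is $\frac12$-additive, then $B_2=\mathrm{OPT}$ (Proposition 4).
3. If $\mathbf D$ is $\rho$-additive with error $\eta$, for any $\rho$, then
$$\mathrm{OPT}-B_k\le 74\,\eta\,n\,k^{-1/(\rho+4)}.$$
For each fixed $\rho$ this leads to a polynomial-time approximation scheme. The order $1/\rho$ of the exponent is optimal for the hierarchy (Propositions 7–9).
4. For every fixed $\rho>1/2$, the BMEP is NP-hard on $\rho$-additive matrices. Unless P = NP, this class admits neither an exact polynomial-time bound nor a fully polynomial approximation scheme (Proposition 10).
5. For arbitrary matrices, a separate polynomial-time bound $B_0$ satisfies $B_0\le \mathrm{OPT}\le3n^42^{2n/3}B_0$. Given a theorem from the preprint [12], the base $2^{2/3}\approx1.587$ is optimal unless P = NP (Propositions 11 and 12).

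For $\rho<1/2$, the novelty of item 2 is the exactness of a fixed relaxation, since polynomial solvability follows from [2,17]. To our knowledge, items 3 and 4 give the first classification of the complexity of the BMEP at constant noise levels above that radius.

## 2. Notation and background

Logarithms are to base 2. We write $\mathcal H$ for entropy and $D_{KL}$ for the Kullback–Leibler divergence. For symmetric arrays indexed by pairs of distinct taxa, we set

$$\langle a,p\rangle=\sum_{i<j}a_{ij}p_{ij},\qquad \|p\|=\sum_{i<j}|p_{ij}|,\qquad p[S]=\sum_{i\in S,\,j\notin S}p_{ij},$$

and we denote the $i$th row of $p$ by $p_i$. For a phylogeny $T$, let $\sigma^T_{ij}=\tau^T_{ij}-1$ and $p^T_{ij}=2^{-\sigma^T_{ij}}$, so that $L(T)=\langle\mathbf D,p^T\rangle$. A phylogeny of two taxa is a single edge.

Deleting an edge $e$ of $T$ leaves two *branches*, rooted at the ends of $e$. Their taxon sets are called *splits* of $T$, and $S_e$ denotes either one. In a branch $A$, the numbers $\mu_A(i)=2^{-\mathrm{depth}(i)}$ sum to one. If two disjoint branches $A$ and $B$ have roots $m$ edges apart, then

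$$p^T_{ij}=2^{1-m}\mu_A(i)\mu_B(j)\qquad(i\in A,\ j\in B).\tag{2}$$

In particular, $p^T[S_e]=1$. For pendant edges these are *Kraft's equalities*, which say that each row sums to one. We let $\Theta_i$ be the set of positive integer vectors $(\sigma_j)_{j\ne i}$ with $\sum_j2^{-\sigma_j}=1$. We use two further known facts, from [4, Eq. (5)] and [9, Theorem 2] respectively:

$$\sum_{i\in\Gamma}\mathcal H(p^T_i)=3n-6,\tag{3}$$

$$p^T[S]\ge\tfrac32\quad\text{if }\emptyset\ne S\subsetneq\Gamma\text{ is not a split of }T.\tag{4}$$

For $Y\subseteq\Gamma$, the *restriction* $T|Y$ is the subtree spanning $Y$, with vertices of degree two suppressed. The next statement is a form of the tour shortcutting argument in [13], which builds on [19].

**Proposition 1.** *Let $|Y|\ge2$ and $q=p^{T|Y}$. Then $q_{ij}\ge p^T_{ij}$ for distinct $i,j\in Y$, and $q[S\cap Y]\le p^T[S]$ for all $S\subseteq\Gamma$.*

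**Proof.** Restriction does not lengthen paths, which gives the first claim. For the second, it suffices to delete one taxon $z$. Let $A$ and $B$ be the other two branches at the neighbor of $z$, and let $\delta_{ij}$ indicate that $S$ separates $i$ from $j$. By (2), the cut value changes by

$$\tfrac12\sum_{i\in A,\,j\in B}\mu_A(i)\mu_B(j)(\delta_{ij}-\delta_{iz}-\delta_{zj})\le0.\qquad\square$$

A *fit* of $\mathbf D$ is a triple $(T,\ell,\eta)$ in which $T$ is a phylogeny with edge lengths $\ell_e\ge0$, and each $d_{ij}$ equals the length of the path from $i$ to $j$ plus an error $\xi_{ij}\in[-\eta,\eta]$. Let $I$ be the set of internal edges of $T$, and let $\ell_{\min}=\min_{e\in I}\ell_e$. Thus $\mathbf D$ is $\rho$-additive if it has a fit with $\eta\le\rho\,\ell_{\min}$, and additive if it has a fit with $\eta=0$. A fit is not part of the input.

Put $s_e(p)=p[S_e]-1$. Every symmetric $p$ with unit row sums satisfies

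$$\langle\mathbf D,p\rangle=\sum_e\ell_e+\sum_{e\in I}\ell_es_e(p)+\langle\xi,p\rangle.\tag{5}$$

Finally, the bounds of [4] are

$$LB(\alpha)=\frac12\sum_{i\in\Gamma}\min_{\sigma\in\Theta_i}\sum_{j\ne i}\frac{d_{ij}-u_i-u_j-\alpha\sigma_j}{2^{\sigma_j}}+\alpha\,\frac{3n-6}2+\sum_{i\in\Gamma}u_i,\tag{6}$$

where $u$ is the unique vector for which the array $(2^{u_i+u_j-d_{ij}})_{i\ne j}$ has unit row sums.

## 3. On a hierarchy of lower bounds for the BMEP

The bound (6) chooses a code for each taxon separately. In this section we link these codes through phylogenies of small sets of taxa. Define the polytopes

$$\mathcal C_i=\operatorname{conv}\{(2^{-\sigma},\mathcal H(2^{-\sigma})):\sigma\in\Theta_i\},\qquad \mathcal P_Y=\operatorname{conv}\{p^R:R\text{ is a phylogeny of }Y\}.$$

For $k\ge2$, a symmetric array $p$ is *$k$-feasible* if it satisfies the following two conditions.

**(a)** There are numbers $h_i$ with $(p_i,h_i)\in\mathcal C_i$ for all $i$, and $\sum_ih_i\ge3n-6$.

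**(b)** For each $Y\subseteq\Gamma$ with $2\le|Y|\le k$, there is $q^Y\in\mathcal P_Y$ such that

$$q^Y_{ij}\ge p_{ij}\quad(i\ne j\in Y),\qquad q^Y[S\cap Y]\le p[S]\quad(S\subseteq\Gamma).$$

We define

$$B_k=\min\{\langle\mathbf D,p\rangle:p\text{ is }k\text{-feasible}\}.$$

For $k=2$, condition (b) amounts to the known cut inequalities $p[S]\ge1$ for nonempty proper $S$ [8,14]. Hence $s_e(p)\ge0$ at every level.

**Proposition 2.** *For every $\mathbf D$ and $\alpha\in[0,1]$, we have $LB(\alpha)\le B_2\le\dots\le B_n=\mathrm{OPT}$. For fixed $k$, the bound $B_k$ is computable in polynomial time.*

**Proof.** By (3) and Proposition 1, each $p^T$ is feasible at every level. The feasible sets shrink as $k$ grows. At level $n$ we have $q^\Gamma\ge p$, and both arrays have unit row sums. Thus $p=q^\Gamma\in\mathcal P_\Gamma$, and $B_n=\mathrm{OPT}$.

For a 2-feasible $p$, the $i$th minimum in (6) is at most $\sum_j(d_{ij}-u_i-u_j)p_{ij}-\alpha h_i$. Summing over $i$ gives

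$$LB(\alpha)\le\langle\mathbf D,p\rangle-\frac\alpha2\Big(\sum_ih_i-(3n-6)\Big)\le\langle\mathbf D,p\rangle.$$

For the complexity claim, we use the polynomial equivalence of linear optimization and separation over rational polytopes [16]. Optimizing over $\mathcal C_i$ means minimizing $\sum_j(c_j-\beta\sigma_j)2^{-\sigma_j}$ over $\Theta_i$, for given $c$ and $\beta$ of any sign. The Huffman recursion of [4] does this. Indeed, the entropy term is invariant under permutations, so some optimum assigns the two largest costs $c,c'$ to the two largest lengths. These lengths are equal by Kraft's equality. The two items can therefore be merged, without changing the objective, into one item of cost $(c+c')/2-\beta$ whose length is smaller by one. The vertices of $\mathcal C_i$ have polynomial encoding size, so (a) can be separated in polynomial time.

For (b), write each $q^Y$ as an explicit convex combination, using $n^{O(k)}$ variables in total. For each $Y$ and each nonempty $A\subsetneq Y$, one minimum cut computation checks all the inequalities with $S\cap Y=A$. $\square$

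The next example shows that $B_2$ can exceed every $LB(\alpha)$ by an exponential factor.

**Example 1.** Divide $n=2m$ taxa into two halves. Set $d_{ij}=1$ within a half and $d_{ij}=1+2^{m-1}$ across the halves. This matrix is additive, and (5) gives $B_2=\mathrm{OPT}=m+2^{m-1}$.

By symmetry, $u$ is constant and cancels from (6). In row $i$, assign the lengths $1,\dots,m-1$ to the other taxa in the half of $i$, and distribute the remaining weight $2^{1-m}$ over the other half. Then $\sum_jd_{ij}2^{-\sigma_j}=2$. Hence $LB(\alpha)\le5n/2$ for all $\alpha\in[0,1]$.

## 4. On the tightness of the first level

Pinsker's inequality bounds the divergence from below by a multiple of the squared $\ell_1$ distance. When all probabilities are powers of two, a linear bound holds. We use this to obtain a quantitative counterpart of [9, Theorem 1], which treats the case where all the $s_e(p)$ vanish.

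**Proposition 3.** *For every phylogeny $T$ and every 2-feasible $p$,*

$$\|p-p^T\|\le2\sum_{e\in I}s_e(p).$$

**Proof.** If $x=2^m$ with $m$ an integer, then

$$x\log x\ge\tfrac32(x-1)+\tfrac12|x-1|.\tag{7}$$

Equality holds for $m=0,1$. For $m\ge2$, the left side is at least $2x$. For $m<0$, the inequality is equivalent to $|m|+1\le2^{|m|}$.

Let $r=2^{-\sigma}$ with $\sigma\in\Theta_i$. Apply (7) to $x=r_j/p^T_{ij}$, multiply by $p^T_{ij}$ and sum over $j$. Since both rows sum to one,

$$\sum_{j\ne i}r_j\sigma^T_{ij}-\mathcal H(r)=D_{KL}(r\,\|\,p^T_i)\ge\tfrac12\sum_{j\ne i}|r_j-p^T_{ij}|.$$

By convexity, the inequality between the outer terms remains true with $(p_i,h_i)$ in place of $(r,\mathcal H(r))$. Summing over $i$ and using (a), we obtain

$$2\langle\sigma^T,p\rangle-(3n-6)\ge\|p-p^T\|.$$

Finally, (5) with unit lengths gives $\langle\sigma^T,p\rangle=(2n-3)+\sum_{e\in I}s_e(p)-n/2$. The left side above is therefore $2\sum_{e\in I}s_e(p)$. $\square$

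**Proposition 4.** *If $\mathbf D$ has a fit $(T,\ell,\eta)$ with $\eta\le\ell_{\min}/2$, then $B_2=\mathrm{OPT}=L(T)$. If $\eta<\ell_{\min}/2$, then $p^T$ is the only 2-feasible array attaining $B_2$.*

**Proof.** By (5) and Proposition 3, every 2-feasible $p$ satisfies

$$\langle\mathbf D,p\rangle-L(T)=\sum_{e\in I}\ell_es_e(p)+\langle\xi,p-p^T\rangle\ge\Big(\frac{\ell_{\min}}2-\eta\Big)\|p-p^T\|.\qquad\square$$

## 5. On the convergence of the hierarchy

In this section the errors may be much larger than the edge lengths, so the tree of a fit need not be optimal. We cut it into pieces and optimize each piece separately. As in Baker's shifting technique [3], we try several cuts and keep the best result.

Fix a fit $(T,\ell,\eta)$. For $F\subseteq I$, the *pieces* of $F$ are the components left after deleting from $T$ all leaves and all edges of $F$. We begin with a standard partition argument.

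**Proposition 5.** *For $k\ge4$, one can find in polynomial time a set $F_0\subseteq I$ with $|F_0|\le4n/k$ whose pieces have at most $k-2$ vertices.*

**Proof.** Root the tree of internal vertices at one of its leaves. While it has more than $k-2$ vertices, choose a lowest vertex whose subtree has at least $(k-2)/2$ vertices. Each of its at most two child subtrees has at most $(k-3)/2$ vertices, so its own subtree has at most $k-2$. Cut this subtree off. The number of cuts is at most $2(n-2)/(k-2)\le4n/k$. $\square$

Let $c(F,p)$ be the sum of $p_{ij}$ over the pairs $i<j$ whose path in $T$ contains an edge of $F$.

**Proposition 6.** *Let $F_0\subseteq F\subseteq I$. From the fit one can construct, in time $k^{O(k)}$ times a polynomial, a phylogeny $T_F$ such that every $k$-feasible $p$ satisfies*

$$L(T_F)\le\langle\mathbf D,p\rangle+2\eta\,c(F,p)-\sum_{e\in F}\ell_es_e(p).\tag{8}$$

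**Proof.** For a piece $P$, let $X_P$ be the set of taxa adjacent to it and $I_P$ its set of edges. Form $Y_P$ by adding to $X_P$ one representative taxon from the branch beyond each edge of $F$ incident with $P$. A piece with $m$ vertices has $m+2$ outgoing edges, so $3\le|Y_P|\le k$. Consider the affine function

$$\varphi_P(q)=\sum_{e\in I_P}\ell_e\big(q[S_e\cap Y_P]-1\big)+\sum_{i<j\in X_P}(\xi_{ij}-\eta)q_{ij}.$$

By enumeration, find a phylogeny $R_P$ of $Y_P$ that minimizes $\varphi_P(p^{R_P})$. Since $\ell_e\ge0$ and $\xi_{ij}-\eta\le0$, condition (b) gives

$$\varphi_P(p^{R_P})\le\varphi_P(q^{Y_P})\le\sum_{e\in I_P}\ell_es_e(p)+\sum_{i<j\in X_P}(\xi_{ij}-\eta)p_{ij}.\tag{9}$$

Obtain $T_F$ by replacing each piece $P$ with the interior of $R_P$, identifying the outgoing edges of $P$ with the corresponding pendant edges of $R_P$. Write $p'=p^{T_F}$. This array has three properties.

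- For $e\in F$, the set $S_e$ is still a split, so $s_e(p')=0$.
- For $i,j\in X_P$, we have $p'_{ij}=p^{R_P}_{ij}$.
- For $e\in I_P$, each branch leaving $P$ lies on the same side of $S_e$ as its representative. Hence (2) gives $p'[S_e]=p^{R_P}[S_e\cap Y_P]$.

Put $\Lambda=\sum_e\ell_e+\eta n/2$. Identity (5) remains true if its first term is replaced by $\Lambda$ and each $\xi_{ij}$ by $\xi_{ij}-\eta$. Applying it to $p'$ and discarding the nonpositive terms of pairs in different sets $X_P$, we get

$$L(T_F)\le\Lambda+\sum_P\varphi_P(p^{R_P}).$$

Now insert (9) and compare with the same identity for $p$. The missing terms are $\sum_{e\in F}\ell_es_e(p)$ and the terms $(\xi_{ij}-\eta)p_{ij}$ of pairs in different sets $X_P$. The latter sum to at least $-2\eta\,c(F,p)$, and (8) follows. $\square$

The weight $c(F_0,p)$ may be large even though $F_0$ is small. We shall enlarge $F_0$ until the last term of (8) compensates for it.

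The *distance* between two edges is the $\ell$-length of the path between their nearest ends. The *width* of the fit is the largest number of internal edges at distance at most $\eta$ from one internal edge, including that edge itself.

**Proposition 7.** *Suppose that $\mathbf D$ has a fit $(T,\ell,\eta)$ of width at most $\Delta$, where $\Delta\ge2$. For every $k\ge2$, one can construct from the fit, in time $k^{O(k)}$ times a polynomial, a phylogeny $T'$ with*

$$L(T')\le B_k+74\,\eta\,n\,k^{-1/(1+\log\Delta)}.$$

*In particular, if $\eta\le\rho\,\ell_{\min}$, then $\mathrm{OPT}-B_k\le74\,\eta\,n\,k^{-1/(\rho+4)}$.*

**Proof.** Let $p$ attain $B_k$. By (5), $L(T)-B_k\le\eta\|p-p^T\|\le\eta n$. This settles the cases $k\le3$ and $\eta=0$, so assume that $k\ge4$ and $\eta>0$.

Starting from $F_0$, let $F_{j+1}$ be the set of internal edges at distance at most $\eta$ from an edge of $F_j$. Then $|F_j|\le4n\Delta^j/k$. Put $c_j=c(F_j,p)$, so that $c_j\le n/2$. We claim that

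$$\sum_{e\in F_{j+1}\setminus F_j}\ell_es_e(p)\ge2\eta\,c_j-9\eta\,|F_{j+1}|.\tag{10}$$

Set $\ell'_e=\min\{\ell_e,\eta\}$. Call a taxon *close* if its neighbor is an end of an edge of $F_{j+1}$. There are at most $4|F_{j+1}|$ close taxa, so the pairs containing one have total weight at most $4|F_{j+1}|$.

Consider two taxa $a,b$ that are not close and whose path meets $F_j$. Let $f$ be the edge of $F_j$ on this path nearest to $a$, and walk from $f$ towards $a$. Since $a$ is not close, the walk reaches a first internal edge outside $F_{j+1}$. The edges strictly between $f$ and that edge belong to $F_{j+1}\setminus F_j$ and have total $\ell$-length greater than $\eta$. Their total $\ell'$-length is therefore at least $\eta$. The same argument applies to a disjoint part of the path on the side of $b$. Summing over these pairs gives

$$\sum_{e\in F_{j+1}\setminus F_j}\ell'_e\,p[S_e]\ge2\eta\,\big(c_j-4|F_{j+1}|\big).$$

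Because $\ell_es_e(p)\ge\ell'_es_e(p)\ge\ell'_e\,p[S_e]-\eta$, this proves (10).

Let $\beta=1/(1+\log\Delta)$ and $J=\lfloor\beta\log k\rfloor$, and let $T'$ be the best of $T_{F_0},\dots,T_{F_J}$. By (8), (10) and $\sum_{j=1}^J\Delta^j\le2\Delta^J$, every $r\in\{0,\dots,J\}$ satisfies

$$L(T')-B_k\le2\eta\Big(c_r-\sum_{j<r}c_j\Big)+72\,\eta\,n\,\Delta^J/k.$$

Let $\gamma$ be the least value of the expression in parentheses. Then $c_r\ge\gamma+\sum_{j<r}c_j$ for all $r\le J$, and induction gives $c_r\ge2^r\gamma$. Hence $\gamma\le2^{-J}n/2$. As $2^{-J}\le2k^{-\beta}$ and $\Delta^J/k\le k^{-\beta}$, the first assertion follows.

If $\eta\le\rho\,\ell_{\min}$, then internal edges at distance at most $\eta$ have at most $\lfloor\rho\rfloor$ edges between them. The width is thus at most $1+4(2^{\lfloor\rho\rfloor+1}-1)\le2^{\rho+3}$, which gives the second assertion. $\square$

We next turn the additive estimate into a relative one, and remove the need to know a fit.

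**Proposition 8.** *Fix $\rho>0$. For every $\varepsilon\in(0,1)$ there is a level $k$, polynomial in $1/\varepsilon$ and independent of $n$, such that $B_k\ge(1-\varepsilon)\mathrm{OPT}$ for all $\rho$-additive matrices. Given only such a matrix, one can find a phylogeny of length at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{(1/\varepsilon)^{O(1)}}$ times a polynomial in the input size.*

**Proof.** Take a fit $(T,\ell,\eta)$ with $\eta\le\rho\,\ell_{\min}$, and put $b=\lfloor2^{2\rho+1}\rfloor$. Instances with $n\le b+1$ are solved by enumeration, and level $b+1$ is exact for them. Assume that $n\ge b+2$.

For each $i$, Kraft's equality shows that at most $b$ taxa $j$ have $\sigma^T_{ij}<2\rho+1$. All other taxa satisfy $d_{ij}\ge2\rho\,\ell_{\min}-\eta\ge\eta$. In row $i$ of any phylogeny, the exceptional taxa have total weight less than one. This weight has at most $b$ ones in its binary expansion, so it is at most $1-2^{-b}$. Therefore

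$$\mathrm{OPT}\ge2^{-b-1}\eta\,n.\tag{11}$$

The first assertion follows from (11) and Proposition 7.

For the algorithm, add $\max d_{ij}$ to all off-diagonal entries. This makes the matrix metric, shifts all values of $L$ equally, and changes only the pendant lengths of the fit. The polynomial-time algorithm of Agarwala et al. [1] finds a tree metric whose maximum error is at most three times the least possible. Allowing zero-length edges, it provides a fit $(\hat T,\hat\ell,\hat\eta)$ with $\hat\eta\le3\eta$. If $\hat\eta=0$, then $\hat T$ is optimal. Otherwise $\eta>0$, and we bound the width of the new fit.

Let $W$ be the set of internal vertices of $\hat T$ within distance $\hat\eta$ of a given internal vertex. Choose one taxon beyond each of the $|W|+2$ edges leaving $W$, and call the resulting set $Z$. In $\hat T$, the central path of every quartet in $Z$ has length at most $2\hat\eta\le6\eta$.

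In any tree metric, the length of the central path is half the difference between the largest and the smallest of the three sums obtained by pairing the quartet. Our two tree metrics differ entrywise by at most $4\eta$. Hence these central paths have length at most $14\eta$ in $T$.

Any two of the $|W|$ internal vertices of $T|Z$ are the ends of such a path, so they are at most $14\rho$ edges apart in $T$. It follows that $|W|\le3\cdot2^{14\rho}$. Applying this to both ends of an edge bounds the width of the new fit by $18\cdot2^{14\rho}\le2^{14\rho+5}$.

Proposition 7 now constructs a phylogeny whose length exceeds the optimum by at most $222\,\eta\,n\,k^{-1/(14\rho+6)}$. This difference is unaffected by the shift. By (11), a value of $k$ polynomial in $1/\varepsilon$ suffices. $\square$

The level must grow exponentially with $\rho$, as the next proposition shows. Thus the exponent $1/(\rho+4)$ has the right order among estimates with an absolute leading constant.

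**Proposition 9.** *Let $n\ge16$ be a power of two and let $\rho=2\log n$. There is a $\rho$-additive matrix with error $\eta=1$ such that $\mathrm{OPT}-B_k\ge n/16$ whenever $2\le k\le2^{\rho/2-1}$.*

**Proof.** Divide the taxa into two halves of size $m=n/2=2^{\rho/2-1}$. Set $d_{ij}=2$ within a half and $d_{ij}=1$ across the halves. A phylogeny of diameter at most $2\log n$, with pendant lengths $1/2$ and internal lengths $1/\rho$, has all its distances in $[1,2]$. It gives the required fit.

For any phylogeny $U$, the matrix with off-diagonal entries $2p^U_{ij}$ and unit diagonal is positive semidefinite. Indeed, propagate a uniform random sign through $U$, flipping it independently on each edge with probability $1/4$. The matrix is the covariance of the signs at the neighbors of the taxa.

Let $w$ be the total $p^U$-weight of the pairs within halves. Evaluating the quadratic form at the $\pm1$ indicator of the halves gives $n+4(2w-n/2)\ge0$. Hence $w\ge n/8$, and $\mathrm{OPT}\ge n/2+n/8$.

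To define row $i$ of an array $p$, give weight $1/m$ to $m-1$ taxa of the opposite half and weight $1/m^2$ to the other $m$ taxa, and average over all such choices. The array is symmetric. Every row being averaged has entropy at least $\log m\ge3$, so (a) holds.

Moreover, $p$ is a convex combination of the array equal to $1/(n-1)$ on all pairs and the array equal to $1/m$ on crossing pairs only. Both give cut value at least $s(n-s)/n$ to sets of size $s$. The same is therefore true of $p$. Together with the unit row sums, this also shows that all its proper cuts have value at least one.

For $2\le|Y|\le m$, take $q^Y_{ij}=1/(|Y|-1)$, the average over all phylogenies of $Y$. Then $q^Y_{ij}\ge1/m\ge p_{ij}$. Let $y=\min\{|S\cap Y|,|Y\setminus S|\}$. If $y\le1$, then $q^Y[S\cap Y]=y\le p[S]$. If $y\ge2$, then

$$q^Y[S\cap Y]=y-\frac{y(y-1)}{|Y|-1}\le\frac{y(n-y)}n\le p[S].$$

Thus $p$ is $m$-feasible, and $B_m\le n/2+m(m-1)/m^2<n/2+1$. The gap is at least $n/8-1\ge n/16$. $\square$

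## 6. On the hardness of the BMEP beyond radius 1/2

In this section we show that no polynomial-time bound has a larger radius of exactness than $B_2$, unless P = NP. Just above that radius, errors can create many local ties, and their interactions can encode an arbitrary graph.

**Proposition 10.** *For every fixed $\rho>1/2$, it is NP-hard to approximate OPT within a factor $1+n^{-6}$ on $\rho$-additive matrices, even when a fit is supplied.*

**Proof.** We reduce from the NP-hard unweighted maximum cut problem [15]. After adding isolated vertices, assume that the graph $G=(V,E)$ has $m\ge4$ vertices, with $m$ a power of two. Let $t$ be the least integer such that $t\ge35$, $2^t>16m$ and $4^{-t}\le\rho-1/2$.

*The instance.* Take a phylogeny $R$ of $V$ with diameter at most $2\log m$. Replace each leaf $v$ by a rooted caterpillar with nested clusters

$$\{a_v,b_v\}\subset S^v_0=\{a_v,b_v,c_v\}\subset S^v_1\subset\dots\subset S^v_t,$$

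each containing one more taxon than the previous one. This gives a phylogeny $T$ on $n=m(t+3)$ taxa. For $x\in\{-1,1\}^V$, obtain $T_x$ from $T$ by exchanging $b_v$ and $c_v$ whenever $x_v=-1$.

By (2), the total weight between $S^v_0$ and $S^w_0$ in every $T_x$ is $\omega_{vw}=4^{-t}p^R_{vw}$. In particular, $\sum_{w\ne v}\omega_{vw}=4^{-t}$. Put $\lambda=\frac12\min\omega_{vw}$, so that $\lambda\ge4^{-t}/m^2$.

Let $\delta_S$ be the indicator array of the pairs separated by $S$, and set

$$\mathbf D^0=\tau^T+\tfrac12\sum_{v\in V}\big(\delta_{\{a_v,c_v\}}-\delta_{\{a_v,b_v\}}\big).$$

Put $\chi(a_v)=0$, $\chi(b_v)=-1$ and $\chi(c_v)=1$. Call a pair $i\in S^v_0$, $j\in S^w_0$ with $v\ne w$ *remote*. Define

$$d_{ij}=\begin{cases}\tau^T_{ij}+\mathbf 1[vw\in E]\,\lambda\,\chi(i)\chi(j)/\omega_{vw}&\text{for remote pairs},\\ d^0_{ij}-4^{-t}&\text{if }\{i,j\}=\{a_v,c_v\},\\ d^0_{ij}&\text{otherwise.}\end{cases}$$

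All entries are positive and satisfy $|d_{ij}-\tau^T_{ij}|\le\frac12+4^{-t}\le\rho$. Thus $T$ with unit lengths shows that $\mathbf D$ is $\rho$-additive. On remote pairs we have $d^0_{ij}=\tau^T_{ij}+(\chi(i)+\chi(j))/2$, and hence $|d_{ij}-d^0_{ij}|\le2$.

*Every optimal phylogeny is some $T_x$.* Let $U$ be a phylogeny and $p=p^U$. Let $s$ be the sum of $s_e(p)$ over the internal edges of $T$ other than those defining the splits $\{a_v,b_v\}$. With $A=2n-3+m/4$, we have

$$\langle\mathbf D^0,p\rangle=A+s+y,\qquad y=\tfrac12\sum_v\big(p[\{a_v,b_v\}]+p[\{a_v,c_v\}]-\tfrac52\big).$$

The two sets in a summand cannot both be splits of $U$, so each summand is nonnegative by (4). For $U=T_x$ we have $s=y=0$. For any other $U$, either $s\ge1/2$, or $s=0$ and some $\{b_v,c_v\}$ is a split, in which case $y\ge1/4$. In both cases $s/2+y\ge1/4$.

Let $z_v$ be the total $p$-weight between $S^v_0$ and $\Gamma\setminus S^v_t$, and let $s^v=\sum_{r=0}^t(p[S^v_r]-1)$. We claim that

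$$z_v\le2^{-t}+s^v/2.\tag{12}$$

If $r+1$ consecutive sets of the chain $S^v_0,\dots,S^v_t$ are splits of $U$, then (2) gives $z_v\le2^{-r}$. Suppose that exactly $j$ sets of the chain are not splits, so that $s^v\ge j/2$.

- If $j=0$, then $z_v\le2^{-t}$.
- If $1\le j\le11$, then three consecutive sets are splits, because $t+1\ge36$. Hence $z_v\le1/4\le s^v/2$.
- If $j\ge12$, then Kraft's equalities give $z_v\le3\le s^v/2$.

This proves (12). The remote pairs have total weight at most $\frac12\sum_vz_v$, and $\sum_vs^v\le s$. Therefore

$$|\langle\mathbf D-\mathbf D^0,p\rangle|\le\sum_vz_v+m4^{-t}<\frac s2+\frac18.$$

Every $T_x$ thus has length below $A+1/8$, while every other phylogeny has length above $A+1/8$.

*The length of $T_x$.* In $T_x$, the mean of $\chi$ under the branch weights of $S^v_0$ is $x_v/4$, and the pair $a_v,c_v$ has weight $(3-x_v)/8$. It follows that

$$L(T_x)=A-\sum_{v<w}\omega_{vw}\frac{x_v+x_w}8-4^{-t}\sum_v\frac{3-x_v}8+\frac\lambda{16}\sum_{vw\in E}x_vx_w.$$

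The terms linear in $x$ cancel. If $\mathrm{mc}(G)$ is the size of a maximum cut, then

$$\mathrm{OPT}=A-\frac{3m}8\,4^{-t}+\frac\lambda{16}\big(|E|-2\,\mathrm{mc}(G)\big).$$

For fixed $\rho$ we have $t=\log m+O(1)$, so the construction is polynomial and $\lambda=\Omega(m^{-4})$. Since $\mathrm{OPT}\le3n$, an approximation within $1+n^{-6}$ has absolute error at most $3n^{-5}$. For large $m$ this is less than $\lambda/16$, and it determines $\mathrm{mc}(G)$. $\square$

## 7. On lower bounds for arbitrary matrices

We finally drop all assumptions on the distance from additivity. Put $\nu=n/3-2-2\log n$, and call a graph on $\Gamma$ *admissible* if it is bipartite and has at least $\nu$ isolated vertices. Let $\theta$ be the least number, among zero and the entries of $\mathbf D$, for which the pairs with $d_{ij}>\theta$ form an admissible graph. With $d_{\max}=\max d_{ij}$, define

$$B_0=\max\{\theta\,2^{-\lfloor2n/3\rfloor},\ d_{\max}2^{-n}\}.$$

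**Proposition 11.** *For every $\mathbf D$, one can compute in polynomial time the number $B_0$ and a phylogeny $T'$ such that*

$$B_0\le\mathrm{OPT}\le L(T')\le3n^42^{2n/3}B_0.$$

**Proof.** We first show that, in every phylogeny, the pairs with $\tau_{ij}>2n/3$ form an admissible graph. Take a longest path, with $M\le n-1$ edges, and number its vertices $0,\dots,M$. We may assume that $M>2n/3$, as otherwise the graph has no edges.

Let $x_i$ be the vertex of the path nearest to taxon $i$, and let $y_i$ be their distance in edges. Maximality of the path gives $y_i\le\min\{x_i,M-x_i\}$. Also $M+y_i\le n$, since a subtree spanned by at most three taxa has at most $n+1$ vertices. If $x_i\le x_j\le M/2$, then

$$\tau_{ij}\le y_i+(x_j-x_i)+y_j\le x_j+y_j\le n-M/2<2n/3.$$

The same holds on the other half of the path, so the graph is bipartite.

For all $i,j$ we also have $\tau_{ij}\le y_i+\max\{x_i,M-x_i\}$. The branch attached to each interior vertex of the path contains a taxon $i$ with $y_i\le\kappa$, where $\kappa=1+\log n$. This taxon is isolated if $M-2n/3+\kappa\le x_i\le2n/3-\kappa$. At least $4n/3-M-2\kappa-1\ge\nu$ interior vertices lie in this range, which proves admissibility.

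If $\theta>0$, the pairs with $d_{ij}\ge\theta$ do not form an admissible graph. Admissibility is preserved by deleting edges, so every phylogeny has a pair with $d_{ij}\ge\theta$ and $\tau_{ij}\le\lfloor2n/3\rfloor$. Together with $\tau_{ij}\le n-1$ for all pairs, this gives $B_0\le\mathrm{OPT}$.

Now two-color the non-isolated vertices of the graph of pairs with $d_{ij}>\theta$. Let $T'$ be a caterpillar that lists one color class, then the isolated vertices, and then the other class. Every pair with $d_{ij}>\theta$ has weight at most $2^{-\nu}$ in $T'$. Hence

$$L(T')\le\frac n2\,\theta+\frac{n^2}2\,d_{\max}2^{-\nu}\le\Big(\frac n2+2n^4\Big)2^{2n/3}B_0.\qquad\square$$

Thus $\max\{B_0,B_k\}$ combines this guarantee with those of Propositions 2, 4 and 7. To show that the base is optimal, we use the instances of Fiorini and Joret [13] together with the following statement, which is Corollary 1.7 of the preprint [12] (see also [11]).

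**(H)** For every integer $q\ge3$, it is NP-hard to distinguish 3-colorable graphs from graphs that are not $q$-colorable.

Only the next proposition depends on (H).

**Proposition 12.** *Assume (H). For every $1<c<2^{2/3}$, it is NP-hard to compute a number $B$ with $B\le\mathrm{OPT}\le c^nB$.*

**Proof.** Choose $\varepsilon>0$ with $c<2^{2/3-\varepsilon}$, and put $q=\lceil4/\varepsilon\rceil+1$. Given a graph on $m$ vertices, with $m$ large, use its vertices and $3m^2$ further elements as taxa. Set $d_{ij}=1$ on the edges of the graph and $d_{ij}=2^{-n}$ on all other pairs.

If the graph is 3-colorable, join three caterpillar arms at a vertex. Each arm carries $m^2$ of the further taxa, followed by a nonempty color class. The ends of every edge of the graph are then more than $2m^2$ edges apart, so

$$\mathrm{OPT}\le m^22^{-2m^2}+n2^{-n}=2^{-2n/3+o(n)}.$$

Suppose instead that the graph is not $q$-colorable. In any phylogeny, Proposition 5 with $k=\lceil\varepsilon n\rceil$ gives at most $q$ pieces. Some edge $ij$ of the graph has both ends adjacent to the same piece, and then $\tau_{ij}\le k-1$. Hence $\mathrm{OPT}\ge2^{-\varepsilon n}$.

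For large $n$, the ratio between the two estimates exceeds $c^n$, so $B$ distinguishes the two cases. $\square$
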